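# The Forecast Error of Adversarial Transform Particle Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial transform particle filter (ATPF) trains an ensemble of $N$ particles to match an importance sample in maximum mean discrepancy (MMD), and its analysis error decays polynomially in $N$. We ask how much of this accuracy survives one nonlinear forecast. For the Gaussian kernel, a Gaussian prior and polynomial dynamics of degree $k\ge2$, the forecast error is $\exp\{-\Theta((\log N)^{1/k})\}$. This is slower than every power of $N$, although the particle filter that supervises the training forecasts at the rate $N^{-1/2}$.

The upper bound holds for every positive bounded likelihood. The lower bound holds for almost every member of a family of arbitrarily small smooth perturbations of a given likelihood. It applies to exact minimizers whose transport penalty is at least an inverse power of $N$. It also applies to every architecture and optimizer that evaluates the loss polynomially often at polynomial precision.

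We determine the rate for all kernels with spectral decay $\exp(-|\xi|^\alpha)$, $0<\alpha\le2$. Under Gaussian evolution noise, a polynomial rate survives if and only if $\alpha k\le2$.

## 1 Introduction

A data assimilation cycle has two steps. The analysis step turns a prior ensemble into a posterior ensemble, and the forecast step moves that ensemble through the dynamics. For the particle filter (PF; Gordon et al., 1993), the second step costs no accuracy. Importance sampling integrates each bounded function at the Monte Carlo rate, and a bounded function composed with the dynamics is still bounded.

Several filters instead place their particles by minimizing an MMD. Examples are sequential kernel herding (Lacoste-Julien et al., 2015), the ensemble transport filter of Zeng and Jiang (2024), and the ATPF of Gong, Lin and Zhang (2025). The ATPF learns a map that carries prior particles toward a weighted PF sample, with an optimal transport penalty on the displacement. Its loss controls only the functions in a reproducing kernel Hilbert space (RKHS), and the dynamics need not preserve this space.

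Gong et al. give a polynomial rate for the analysis error and two conditional bounds on the forecast error. Their Proposition 2 requires Lipschitz dynamics and a Wasserstein bound that their analysis does not provide. Their Proposition 3 requires composition with the dynamics to be a bounded operator on the RKHS. Lacoste-Julien et al. use a related hypothesis.

For the Gaussian kernel, only affine maps give bounded composition operators (Ikeda et al., 2022; see also Gonzalez et al., 2021, and Colbrook et al., 2026). Moreover, no power of the Gaussian MMD controls the Wasserstein distance (Vayer and Gribonval, 2023) or the error on test functions of finite smoothness (Pegoraro, 2026). These results show that the existing arguments fail. They neither give a rate for the forecast nor say whether a trained ensemble actually loses accuracy.

In this paper, we show that it does, and we find the sharp rate. The upper bound is a deterministic inequality between the analysis and forecast errors. The lower bound concerns the output of the algorithm, for a fixed smooth model and a finite supervising sample. It rests on constructing likelihoods that give nearly identical *empirical* losses and well-separated forecasts. To our knowledge, neither bound was known.

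Section 2 recalls the filter, and Section 3 describes the training procedures that we cover. Section 4 states the results, Section 5 applies them to standard test models, and Section 6 discusses their scope. The proofs are in Appendix A.

## 2 State-Space Models and the Kernel ATPF

### 2.1 One Assimilation Cycle

We study a single cycle and omit the time index. Let $P$ be the prior on $\mathbb R^d$ and let $\ell$ be the likelihood of the current observation. The posterior is $dQ=\ell\,dP/\int\ell\,dP$. The next state is $\mathcal M(x)+\eta$, where the independent noise $\eta$ has law $p_\eta$, possibly a point mass. The true forecast is therefore $FQ$, where
$$F\sigma=(\mathcal M_\#\sigma)*p_\eta .$$

Let $K(x,y)=\int e^{\mathrm i\xi\cdot(x-y)}s(\xi)\,d\xi$, where $s$ is an even probability density, and let $\mathscr H$ be its RKHS. For a finite signed measure $\sigma$, put
$$\varphi_\sigma(\xi)=\int e^{\mathrm i\xi\cdot x}\,d\sigma(x),\qquad \|\sigma\|^2=\int|\varphi_\sigma|^2s\,d\xi .$$
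Then $\mathrm{MMD}(\nu\|Q)=\|\nu-Q\|$, and
$$\|F\sigma\|^2=\int|\varphi_{\mathcal M_\#\sigma}|^2\,\tilde s\,d\xi,\qquad \tilde s=s\,|\varphi_{p_\eta}|^2. \tag{1}$$

### 2.2 The Kernel ATPF

Draw $x_1,\dots,x_N$ and $x'_1,\dots,x'_{N'}$ independently from $P$, with $N'\ge N$. The PF approximation of the posterior, called the *teacher*, is
$$\tilde Q=\frac{\sum_j\ell(x_j')\delta_{x_j'}}{\sum_j\ell(x_j')}.$$
The ATPF trains a map $G$ by minimizing, at $z_i=G(x_i)$, the loss
$$\mathcal L_\lambda(z)=\Big\|\frac1N\sum_{i=1}^N\delta_{z_i}-\tilde Q\Big\|^2+\frac\lambda N\sum_{i=1}^N|z_i-x_i|^2 . \tag{2}$$
Its analysis ensemble is $\hat Q=N^{-1}\sum_i\delta_{z_i}$. We call $\|\hat Q-Q\|$ the *analysis error* and $\|F\hat Q-FQ\|$ the *forecast error*. Sampling the evolution noise, rather than convolving with it, changes the latter by $O(N^{-1/2})$ in expectation.

## 3 Stable Forecasting Rules

A *forecasting rule* assigns, for each $N$, a random probability measure $\hat\pi_N(\tilde Q)$ to each teacher. Its internal randomness includes $x_1,\dots,x_N$ and is independent of the teacher. It may use $P$, $\mathcal M$ and $p_\eta$ freely. As in (2), it learns about the likelihood only through $\tilde Q$. We have two kinds of rules in mind.

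**Exact training.** If the class of maps can interpolate $N$ points, then optimizing over $G$ amounts to minimizing (2) over $z\in\mathbb R^{Nd}$. The rule returns $F\hat Q$ for the minimizer.

**Finite-precision training.** Up to a constant, the loss and its gradient involve the teacher only through integrals of $K(z,\cdot)$ and $\nabla_zK(z,\cdot)$. These functions have uniformly bounded RKHS norms. We say that a rule has *finite precision* if, for some $a>0$, it accesses the teacher only through at most $N^a$ adaptively chosen queries
$$\int f\,d\tilde Q,\qquad\|f\|_{\mathscr H}\le1,$$
each answered with an independent $\mathcal N(0,N^{-2a})$ round-off error. Such a rule may use any architecture, optimizer, stopping time and $\lambda\ge0$.

**Definition 1 (Stability).** A rule is *stable* if there is an $A>0$ such that, for all large $N$, whenever $\|\tilde Q-\tilde Q'\|\le N^{-A}$, its two outputs can be coupled so that
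$$\mathbb E\|\hat\pi_N(\tilde Q)-\hat\pi_N(\tilde Q')\|\le 1/N .$$

Since $A$ can be arbitrarily large, a stable rule may resolve the loss far below its sampling error.

## 4 Theoretical Properties

We use the following assumptions. The constants $c,C>0$ depend on the model and the rule, but not on $N$ or $N'$.

**Assumption 1 (Prior and likelihood).** $P$ is a nondegenerate Gaussian distribution with density $p$, and $\ell$ is measurable, positive and bounded.

**Assumption 2 (Dynamics of degree $k$).** For some $k\ge2$ and $r_0>0$, the map $\mathcal M:\mathbb R^d\to\mathbb R^d$ extends holomorphically to $\{|\operatorname{Im}z|<r_0\}$, where $\|D\mathcal M(z)\|\le C(1+|z|)^{k-1}$. There are unit vectors $v,v'$ such that $\frac{d}{dt}\,v'\cdot\mathcal M(tv)\ge ct^{k-1}$ for all large $t$.

Every polynomial map of degree $k\ge2$ satisfies Assumption 2: choose $v$ at which its leading homogeneous part is nonzero.

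We say that a function $s$ has *order* $\alpha$ if $s(\xi)\ge ce^{-C|\xi|^\alpha}$ for all $\xi$ and $\int_{|\xi|>t}s\le Ce^{-ct^\alpha}$ for all $t>0$.

**Assumption 3 (Spectral decay).** $s$ has order $\alpha$ and $\tilde s$ has order $\beta$, where $0<\alpha\le\beta\le2$.

Gaussian kernels have $\alpha=2$, and inverse multiquadric kernels have $\alpha=1$. Without evolution noise $\beta=\alpha$, and with nondegenerate Gaussian noise $\beta=2$. The rate is governed by
$$\kappa=\frac{2}{\alpha\,(k-1+2/\beta)}, \tag{3}$$
which equals $1/k$ for the Gaussian kernel.

### 4.1 Upper Bounds on the Forecast Error

**Theorem 1 (From analysis error to forecast error).** Suppose that Assumptions 2 and 3 hold and that $Q(|x|>t)\le Ce^{-ct^2}$ for all $t>0$. For every $\varepsilon\in(0,1)$ and every probability measure $\nu$ with $\|\nu-Q\|\le\varepsilon$,
$$\|F\nu-FQ\|\le C\exp\{-c\,(\log(1/\varepsilon))^{\kappa\wedge1}\}.$$

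No tail condition is imposed on $\nu$. In contrast to Proposition 3 of Gong et al., the evolution noise contributes no additive term.

**Corollary 1 (Rates of the teacher and the ATPF).** Suppose that Assumptions 1–3 hold.

(a) The teacher satisfies $\mathbb E\|F\tilde Q-FQ\|\le CN^{-1/2}$.

(b) Every ensemble whose loss (2) is within $1/N$ of the infimum satisfies $\mathbb E\|\hat Q-Q\|^2\le C(\lambda+1/N)$.

(c) Every ensemble with $\mathbb E\|\hat Q-Q\|\le CN^{-a}$ for some $a>0$ satisfies
$$\mathbb E\|F\hat Q-FQ\|\le C\exp\{-c(\log N)^{\kappa\wedge1}\}.$$

### 4.2 A Matching Lower Bound

**Proposition 1 (Stability of training).** Under Assumptions 1–3, exact training is stable whenever $\lambda\ge N^{-a}$ for some fixed $a>0$. Every finite-precision rule is also stable.

Our main result shows that no stable rule closes the gap between parts (a) and (c) of Corollary 1.

**Theorem 2 (Lower bound on the forecast error).** Suppose that Assumptions 1–3 hold for a likelihood $\ell_0\ge ce^{-C|x|^2}$, and that $\kappa<1$. Fix $\delta\in(0,1/2)$ and $m\in\mathbb N$. There is a random likelihood $\ell_\theta$, whose law depends neither on $N$ nor on the rule, with the following properties.

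(a) Always $\ell_\theta-\ell_0\in C^\infty$, $|\ell_\theta-\ell_0|\le\delta\ell_0$ and $\|\ell_\theta-\ell_0\|_{C^m}\le\delta$.

(b) Let $Q_\theta$ and $\tilde Q_\theta$ be the corresponding posterior and teacher. For every stable rule, all large $N$ and all $N'\ge N$,
$$\mathbb P\Big(\|\hat\pi_N(\tilde Q_\theta)-FQ_\theta\|\le e^{-C(\log N)^\kappa}\Big)\le e^{-c(\log N)^\kappa}. \tag{4}$$
The probability is over $\theta$, the teacher and the rule.

The right side of (4) is summable along $N=2^j$. Hence, for almost every fixed $\theta$, the conditional probability of this event tends to zero along that sequence. Combining this with Proposition 1, Corollary 1 and Markov's inequality gives the exact rate.

**Corollary 2 (Forecast rate of the ATPF).** In the setting of Theorem 2, use exact training with $\lambda=N^{-a}$ for any fixed $a>0$. For almost every $\theta$, with probability tending to one along $N=2^j$,
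$$e^{-C(\log N)^\kappa}\le\|F\hat Q-FQ_\theta\|\le e^{-c(\log N)^\kappa}.$$

With the Gaussian kernel and $\lambda=1/N$, the analysis error is thus $O(N^{-1/2})$. Yet reaching a forecast error $\varepsilon$ takes $\exp\{\Theta(\log^k(1/\varepsilon))\}$ particles, whereas the teacher needs $O(\varepsilon^{-2})$.

The exponent has a simple interpretation. A posterior with Gaussian tails can carry an oscillation of amplitude $e^{-CR^2}$ at distance $R$ from the origin. Training misses it if its frequency $\Lambda$ satisfies $\Lambda^\alpha\gg\log N$. The dynamics stretch that region by a factor $R^{k-1}$, which lowers the frequency to $b=\Lambda/R^{k-1}$. The forecast error then registers the oscillation at the level $e^{-C(R^2+b^\beta)}$. Balancing $R^2$ and $b^\beta$ gives (3).

The proof needs one more idea. The teacher's sampling error also depends on the likelihood, and a rule with precision $N^{-A}$ might recover the oscillation from it. We prevent this by adjusting the oscillation to the realized sample, so that the teacher's low-order moments are exactly unchanged.

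### 4.3 Restoring a Polynomial Rate

By Corollaries 1 and 2, exact training with $\lambda=N^{-a}$ has a polynomial forecast rate for all likelihoods in Assumption 1 **if and only if $\kappa\ge1$**. Under nondegenerate Gaussian noise this condition is $\alpha k\le2$. An inverse multiquadric kernel therefore suffices for quadratic dynamics and fails for cubic dynamics. Without noise, $\kappa=2/(2+\alpha(k-1))<1$ for every $\alpha>0$. The following two choices work for any noise law.

**Proposition 2 (Two remedies).** Suppose that Assumptions 1 and 2 hold.

(a) If $s(\xi)\asymp(1+|\xi|)^{-d-r}$ for some $r>0$, as for Matérn kernels, then $\|F\nu-FQ\|\le C\|\nu-Q\|^c$ for every probability measure $\nu$.

(b) Replace the kernel in (2) by $K(x,y)+K(\mathcal M(x),\mathcal M(y))$. Every ensemble within $1/N$ of the infimum of the new loss satisfies $\mathbb E\|F\hat Q-FQ\|^2\le C(\lambda+1/N)$.

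## 5 Examples

We apply the results to the nonlinear test models of Gong et al., with the Gaussian kernel and a cycle that starts from a Gaussian prior. Their linear Gaussian likelihoods can serve as $\ell_0$.

### 5.1 A Scalar Nonlinear Model

The map $\mathcal M(x)=x^2+\log(1+x^2)$ satisfies Assumption 2 with $k=2$ and $r_0=1/2$. The rate in Corollary 2 is $\exp\{-\Theta(\sqrt{\log N})\}$.

### 5.2 The Lorenz63 Model

One Euler step has coordinate degrees $(1,2,2)$. If an iterate has degrees $(a,b,b)$ with $a<b$, the next has degrees $(b,a+b,a+b)$. Indeed, its leading terms come from $x_2$, $x_1x_3$ and $x_1x_2$, so no cancellation occurs. The degrees are therefore Fibonacci numbers. With step size $0.02$, the four observation intervals used by Gong et al. give the following exponents.

| Observation interval | 0.02 | 0.04 | 0.06 | 0.08 |
|---|---|---|---|---|
| $\kappa$ | $1/2$ | $1/3$ | $1/5$ | $1/8$ |

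### 5.3 The Lorenz96 Model

The quadratic part of an Euler step is proportional to $q(x)_i=(x_{i+1}-x_{i-2})x_{i-1}$. In dimension 40, $q$ interchanges $(1,0,1,0,\dots)$ and $(0,1,0,1,\dots)$, so none of its iterates vanishes identically. Hence $j$ Euler steps have degree $2^j$, and $\kappa=2^{-j}$.

## 6 Conclusion and Discussion

An ensemble trained in Gaussian MMD can match its teacher's analysis rate and still lose every polynomial rate after one forecast. The loss is determined by the degree of the dynamics and the spectral decay of the kernel and the noise. It can be avoided by using a rougher kernel or by including the dynamics in the kernel.

The results are asymptotic, and the error they identify originates in the tails of the posterior. They do not contradict the good ensemble means reported by Gong et al. at moderate $N$. The lower bound holds for almost every perturbed likelihood, and particular likelihoods may behave better. We have not settled the case of exact arithmetic with $\lambda=0$ or superpolynomially small $\lambda$, where we prove only the upper bound.

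## Appendix A Proofs

Throughout, $R\ge R_0$ for a sufficiently large constant $R_0$, and
$$b=R^{2/\beta},\qquad \Lambda=bR^{k-1}.$$
Thus $b^\beta=R^2$, $\Lambda^\alpha=R^{2/\kappa}$ and $\Lambda\ge R^2$.

### A.1 Proof of Theorem 1

Let $\sigma=\nu-Q$ and $m=\lceil R^2\rceil$. We use the cutoff construction of Ehrenpreis (see Hörmander, 1983, Section 1.4). Convolve $\mathbf 1_{[-2R,2R]}$ with $m$ copies of a smooth probability density that is supported in $[-R/m,R/m]$ and whose derivative has $L^1$ norm at most $Cm/R$. Let $\chi$ be the $d$-fold tensor product of the result. Then $0\le\chi\le1$, $\chi=1$ on $[-R,R]^d$, and $\chi=0$ outside $[-3R,3R]^d$. For each coordinate $l$,
$$|\partial_l^j\chi|\le(Cm/R)^j\le(C\Lambda)^j\qquad(j\le m).$$

Fix $|\xi|\le b$ and put $g=e^{\mathrm i\xi\cdot\mathcal M}$. Let $x\in[-3R,3R]^d$ and $1\le j\le m$. On the complex disc $|z|\le r_0j/(3\Lambda)$, whose radius is less than $r_0$, Assumption 2 gives
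$$|\operatorname{Im}\,\xi\cdot\mathcal M(x+ze_l)|\le C\Lambda|z|\le Cj .$$
Cauchy's estimate yields $|\partial_l^jg(x)|\le(C\Lambda)^j$, and Leibniz's rule yields $|\partial_l^m(\chi g)|\le(C\Lambda)^m$.

Write $\chi g=\int e^{\mathrm i\zeta\cdot x}u(\zeta)\,d\zeta$. Integrating by parts in the largest coordinate of $\zeta$, we obtain
$$|u(\zeta)|\le CR^d\min\{1,(C'\Lambda/|\zeta|)^m\}.$$
Split $\int\chi g\,d\sigma=\int u\,\varphi_\sigma$ at $|\zeta|=eC'\Lambda$. On the inner part, use Cauchy–Schwarz and the lower bound on $s$. On the outer part, use $|\varphi_\sigma|\le2$. This gives
$$\Big|\int\chi g\,d\sigma\Big|\le E:=C(R\Lambda)^d\big(\varepsilon e^{C\Lambda^\alpha}+e^{-m}\big). \tag{5}$$

The case $\xi=0$ of (5) controls the tail of $\nu$, because
$$\int(1-\chi)\,d(\nu+Q)=2\int(1-\chi)\,dQ-\int\chi\,d\sigma\le Ce^{-cR^2}+E .$$
Hence $|\varphi_{\mathcal M_\#\sigma}(\xi)|\le2E+Ce^{-cR^2}$ for $|\xi|\le b$. Also $\int_{|\xi|>b}\tilde s\le Ce^{-cR^2}$. By (1), after absorbing powers of $R$,
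$$\|F\sigma\|\le C\varepsilon\exp(CR^{2/\kappa})+Ce^{-cR^2}.$$
Take $R^2=c'(\log(1/\varepsilon))^{\kappa\wedge1}$, with $c'$ so small that the first term is at most $C\sqrt\varepsilon$. This proves the claim for small $\varepsilon$. The remaining values are covered by increasing $C$. ∎

### A.2 Proofs of Corollary 1 and Proposition 2

Let $\|\cdot\|_*$ be the MMD seminorm of any bounded kernel. Put $Z=\int\ell\,dP$ and $Q^\circ=(N'Z)^{-1}\sum_j\ell(x'_j)\delta_{x'_j}$. The embedding of $Q^\circ$ is an average of independent bounded vectors whose mean is the embedding of $Q$. Moreover, $\|\tilde Q-Q^\circ\|_*\le C|Q^\circ(\mathbb R^d)-1|$. Two variance computations give
$$\mathbb E\|\tilde Q-Q\|_*^2\le C/N .$$

An independent sample of size $N$ from $Q$ therefore has expected loss at most $C(\lambda+1/N)$, when the loss is formed with $\|\cdot\|_*$. Every ensemble within $1/N$ of the infimum thus satisfies $\mathbb E\|\hat Q-Q\|_*^2\le C(\lambda+1/N)$. Since $\|F\sigma\|\le\|\mathcal M_\#\sigma\|$, this proves Corollary 1(a), Corollary 1(b) and Proposition 2(b).

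For Corollary 1(c), apply Theorem 1 with $\varepsilon=N^{-a/2}$. Its hypothesis fails with probability at most $CN^{-a/2}$, and the forecast error never exceeds 2.

For Proposition 2(a), repeat Section A.1 with $b=e^{R^2}$, $\Lambda=bR^{k-1}$ and $m=\lceil(d+1)R^2\rceil$. The factor $e^{C\Lambda^\alpha}$ in (5) becomes $\Lambda^C$, and $\int_{|\xi|>b}\tilde s\le Cb^{-r}$. Thus $\|F\sigma\|\le C\varepsilon e^{CR^2}+Ce^{-cR^2}$. Take $R^2=c'\log(1/\varepsilon)$ with $c'$ small. ∎

### A.3 Proof of Proposition 1

Let $\|\tilde Q-\tilde Q'\|\le\varepsilon=N^{-A}$.

*Finite-precision rules.* The exact answers to any one query differ by at most $\varepsilon$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $N^{3a}\varepsilon^2/2$. Pinsker's inequality gives a coupling with $\mathbb E\|\hat\pi_N(\tilde Q)-\hat\pi_N(\tilde Q')\|\le N^{3a/2}\varepsilon$. This is at most $1/N$ for large $A$.

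*Exact training.* We use the fact that uniformly close convex functions have gradients that are close on average, as in Delalande and Mérigot (2023). Put $H=N/\lambda$ and define, for $x\in\mathbb R^{Nd}$,
$$\Phi(x)=\max_z\Big\{x\cdot z-\frac{|z|^2}2-\frac H2\Big\|\frac1N\sum_i\delta_{z_i}-\tilde Q\Big\|^2\Big\}.$$
Define $\Phi'$ in the same way from $\tilde Q'$. Both functions are convex, and
$$0\le|x|^2/2-\Phi(x)\le2H,\qquad|\Phi-\Phi'|\le2H\varepsilon .$$

The minimizers $z,z'$ of the two losses exist and lie within $2\sqrt H$ of $x$. They are subgradients of $\Phi,\Phi'$ at $x$, so they are almost surely unique. For a coordinate vector $e$ and $t>0$, the subgradient inequalities give
$$t\,|(z-z')\cdot e|\le\Phi(x+te)+\Phi(x-te)-2\Phi(x)+4H\varepsilon .$$

Take expectations over $x\sim P^{\otimes N}$. The second difference of $|x|^2/2$ equals $t^2$. For the bounded remainder, move the second difference onto the density and use $\|\partial_e^2p^{\otimes N}\|_{L^1}\le C$. Its contribution is at most $CHt^2$. Taking $t=\sqrt\varepsilon$ yields
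$$\mathbb E|(z-z')\cdot e|\le C(1+H)\sqrt\varepsilon .$$

Outside an event of probability $CN^{-3}$, we have $|x|\le N^2$. Since $H\le N^{1+a}$, all the $z_i$ and $z_i'$ then lie in a ball on which $\mathcal M$ is $N^C$-Lipschitz. Also $\|\delta_y-\delta_{y'}\|\le C|y-y'|$. The two forecasts thus differ in expectation by at most $N^C\sqrt\varepsilon+CN^{-3}$, with $C$ independent of $A$. This is at most $1/N$ for large $A$ and $N$. ∎

### A.4 Proof of Theorem 2

Hiding a signal behind matched moments is standard in statistical query lower bounds (Diakonikolas et al., 2017). The Gram matrix argument in Lemma 2 comes from randomized least squares (Cohen et al., 2013).

Fix $C_0\ge1$ such that $p$ and $\ell_0p$ are both at least $ce^{-C_0|x|^2}$. Put $h=C_1/\Lambda$, where $C_1\ge1$ is fixed in Lemma 1. Call $(R,n)$ *admissible* if $R\ge R_0$ is an integer, $n\ge2$ is even, and
$$nh^2\le1/(C_0+1).$$
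In particular, $n\le\Lambda^2$. For integers $|i|\le n/2$, define
$$a_i=(R+ih)v,\qquad B_i=a_i+[-\Lambda^{-3},\Lambda^{-3}]^d,\qquad w_i=(-1)^i2^{-n}\binom n{n/2+i}.$$

Let $U_i$ be the uniform distribution on $B_i$, and put $\sigma=\sum_iw_iU_i$. All the cubes lie within distance $nh$ of $a_0$. Being an $n$th finite difference, $\sigma$ annihilates the space $\Pi$ of polynomials of degree less than $n$. We have $\sum_i|w_i|=1$, $|w_i|\le w_0$ and $w_0\ge(2n)^{-1/2}\ge1/(2\Lambda)$. Hoeffding's inequality gives
$$|w_i|\le e^{-2i^2/n},\qquad\sum_{|i|h>R/2}|w_i|\le2e^{-R^2/2}. \tag{6}$$

The first lemma shows that the forecast detects $\sigma$.

**Lemma 1.** For suitable $C_1$ and $R_0$, each admissible pair has a function $g:\mathbb R^d\to[0,1]$ such that $\int g\,d\sigma\ge1/(4\Lambda)$ and
$$\Big|\int g\,d\tau\Big|\le e^{CR^2}\|F\tau\|\quad\text{for every finite signed measure }\tau .$$

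*Proof.* With $\operatorname{sinc}t=(\sin t)/t$, let
$$g(x)=\prod_{l=1}^d\operatorname{sinc}^2\big(b\,(\mathcal M_l(x)-\mathcal M_l(a_0))\big).$$
Then $g(x)=\int e^{\mathrm i\xi\cdot(\mathcal M(x)-\mathcal M(a_0))}\mu(\xi)\,d\xi$ for a probability density $\mu\le1$ supported in $[-2b,2b]^d$. On this cube $\tilde s\ge e^{-CR^2}$. Cauchy–Schwarz and (1) give the second claim.

For $0<|i|h\le R/2$, Assumption 2 gives $b|\mathcal M(a_i)-\mathcal M(a_0)|\ge cC_1|i|$. Hence $g(a_i)\le d/(cC_1i)^2$. Choose $C_1$ so that these values sum to at most $1/4$.

We have $g(a_0)=1$, and $g$ is $C\Lambda$-Lipschitz on $\{|x|\le2R\}$. By (6),
$$\int g\,d\sigma\ge\tfrac34w_0-C\Lambda^{-2}-2e^{-R^2/2}\ge\frac1{4\Lambda}.\qquad∎$$

We next adapt $\sigma$ to the teacher's sample. Let $(r_{i\gamma})_\gamma$ be the orthonormal basis of $\Pi$ in $L^2(U_i)$ formed by products of Legendre polynomials, with $r_{i0}=1$. It has at most $n^d$ elements, each bounded by $(2n)^{d/2}$ on $B_i$.

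Choose smooth functions $0\le\chi_i\le1$ supported in $B_i$, with $\int(1-\chi_i)\,dU_i\le\Lambda^{-4d-3}$ and with derivatives of each fixed order bounded by a power of $R$. Put
$$f_{i\gamma}=\frac{\chi_i\,r_{i\gamma}}{|B_i|\,p},\qquad p_*=\min_{\bigcup_iB_i}p .$$

**Lemma 2.** With probability at least $1-R^C/(N'p_*)$, there are coefficients $|c_{i\gamma}|\le2$, depending on the teacher only through the positions $x'_j$, such that $\psi=\sum_{i,\gamma}c_{i\gamma}w_if_{i\gamma}$ satisfies
$$\sum_j\psi(x'_j)\,r(x'_j)=0\quad(r\in\Pi),\qquad|\psi P-\sigma|(\mathbb R^d)\le3\Lambda^{-2}. \tag{7}$$

*Proof.* For each $i$, consider the matrix
$$\Gamma^i_{\gamma'\gamma}=\frac1{N'}\sum_jr_{i\gamma'}(x'_j)\,f_{i\gamma}(x'_j).$$
Its entries have means $\int\chi_ir_{i\gamma}r_{i\gamma'}\,dU_i$. Therefore
$$\|\mathbb E\Gamma^i-I\|_{\mathrm{op}}\le n^d(2n)^d\Lambda^{-4d-3}\le2^d\Lambda^{-3}.$$
Each entry has variance at most $(2n)^{2d}/(N'|B_i|p_*)$. By Chebyshev's inequality and a union bound, with the stated probability $\|\Gamma^i-I\|_{\mathrm{op}}\le\Lambda^{-2}$ for all $i$.

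On this event, let $c_i$ solve $\Gamma^ic_i=(1,0,\dots,0)^T$. It lies within $2\Lambda^{-2}$ of the right-hand side. The function $\psi_i=\sum_\gamma c_{i\gamma}f_{i\gamma}$ then satisfies
$$\frac1{N'}\sum_j\psi_i(x'_j)\,r(x'_j)=\int r\,dU_i\qquad(r\in\Pi).$$
By orthonormality, $|\psi_iP-U_i|(\mathbb R^d)\le2\Lambda^{-2}+\Lambda^{-4d-3}$. Multiply by $w_i$ and sum over $i$. Since $\sigma$ annihilates $\Pi$, this gives (7). ∎

*Proof of Theorem 2(a).* Put $C_2=8C_0+9$ and define
$$\ell_\theta=\ell_0+\sum_{(R,n)\text{ admissible}}e^{-C_2R^2}\sum_{i,\gamma}\theta_{R,n,i,\gamma}\,w_if_{i\gamma},$$
where $w_i$ and $f_{i\gamma}$ are those of the pair $(R,n)$. The coordinates of $\theta$ are independent and uniform on $[-1,1]$. We prove the bounds for all $\theta$ with coordinates in $[-2,2]$.

On $B_i$ we have $|x|^2\le8R^2+2i^2h^2$. Admissibility and (6) give $|w_i|\le e^{-2(C_0+1)i^2h^2}$. Hence
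$$e^{-C_2R^2}|w_i|\le e^{-R^2}e^{-(C_0+1)|x|^2}\qquad(x\in B_i).$$
Each term of the series is therefore at most $R^Ce^{-R^2}\ell_0$ in absolute value.

By Markov's inequality for polynomials and the Gaussian form of $p$, its derivatives of any fixed order are bounded by a power of $R$ times $e^{-R^2}$. There are at most $R^C$ terms for each $R$. The series thus converges uniformly with all its derivatives, and (a) holds when $R_0$ is large. ∎

*Proof of Theorem 2(b).* Let $A$ be the stability exponent of the rule, and put $L=\log N$. We proceed in four steps.

**Step 1: Choice of scale.** For a large constant $D$, take
$$n=2\lceil(A+1)L\rceil,\qquad R=\lceil(DL)^{\kappa/2}\rceil .$$
Then $\Lambda^2\ge\Lambda^\alpha\ge DL$. Hence $nh^2\le C(A+1)/D$ and $(nh)^2\le C(A+1)^2L/D$. Since $\kappa<1$, we also have $R^2=o(L)$.

If $D$ is large enough, then for all large $N$ the pair $(R,n)$ is admissible and $p_*\ge N^{-1/2}$. The event of Lemma 2 therefore fails with probability at most $R^CN^{-1/2}$. Condition on teacher positions in this event. These positions are independent of $\theta$.

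Let $\omega$ have entries $e^{-R^2}c_{i\gamma}$ in the block $(R,n)$ and zeros elsewhere. Put $J=\lceil e^{R^2/2}\rceil$. For large $N$,
$$J\|\omega\|_1\le R^Ce^{-R^2/2}\le1. \tag{8}$$
For $0\le u\le J$, the coordinates of $\theta+u\omega$ thus lie in $[-2,2]$, and
$$\ell_{\theta+u\omega}=\ell_\theta+u\,e^{-(C_2+1)R^2}\psi .$$

**Step 2: The teachers are nearly identical.** Let $\tau=\tilde Q_{\theta+u\omega}-\tilde Q_\theta$. By (7) with $r=1$, the two teachers have the same normalizing constant. Hence $\tau$ is supported within distance $nh$ of $a_0$ and annihilates $\Pi$. Its total variation is at most 2.

Taylor's formula at $a_0$ gives
$$|\varphi_\tau(\xi)|\le2\,(nh|\xi|)^n/n!\le2\,(eh|\xi|)^n .$$
Splitting the integral that defines $\|\tau\|$ at $|\xi|=1/(e^2h)$, we obtain
$$\|\tilde Q_{\theta+u\omega}-\tilde Q_\theta\|\le2e^{-n}+Ce^{-c\Lambda^\alpha}\le N^{-A}, \tag{9}$$
provided $D$ is large enough.

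**Step 3: The true forecasts are separated.** Let $g$ be the function of Lemma 1. Put $I(u)=\int g\,dQ_{\theta+u\omega}$ and $Z(u)=\int\ell_{\theta+u\omega}\,dP\le C$. Since $|g-I(u)|\le1$ and $\sigma(\mathbb R^d)=0$, Lemma 1 and (7) give
$$I'(u)=\frac{e^{-(C_2+1)R^2}}{Z(u)}\int\big(g-I(u)\big)\psi\,dP\ge\frac{e^{-(C_2+1)R^2}}{Z(u)}\Big(\frac1{4\Lambda}-\frac3{\Lambda^2}\Big).$$
By the second claim of Lemma 1, there is a constant $C_3$ such that, with $\Delta=e^{-C_3R^2}$,
$$\|FQ_{\theta+j\omega}-FQ_{\theta+j'\omega}\|>4\Delta\qquad(1\le j<j'\le J). \tag{10}$$

**Step 4: Averaging.** Let $S(\theta)$ be the probability, over the rule's randomness, that $\|\hat\pi_N(\tilde Q_\theta)-FQ_\theta\|\le\Delta$. By (9), stability and Markov's inequality,
$$S(\theta+j\omega)\le\mathbb P\big(\|\hat\pi_N(\tilde Q_\theta)-FQ_{\theta+j\omega}\|\le2\Delta\big)+\frac1{N\Delta}.$$
By (10), the events on the right are disjoint for $j=1,\dots,J$. Hence
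$$\frac1J\sum_{j=1}^JS(\theta+j\omega)\le\frac1J+\frac1{N\Delta}.$$

The vector $\omega$ does not depend on $\theta$. The laws of $\theta$ and $\theta+j\omega$ are therefore within $j\|\omega\|_1/2$ in total variation. Averaging over $\theta$ gives
$$\mathbb E_\theta S(\theta)\le\frac1J+\frac1{N\Delta}+J\|\omega\|_1 .$$

Use (8) and add the probability $R^CN^{-1/2}$ of the excluded teacher positions. Since $R^2\asymp(\log N)^\kappa=o(\log N)$, the total is at most $e^{-c(\log N)^\kappa}$ for large $N$. Finally, $\Delta\ge e^{-C(\log N)^\kappa}$, which proves (4). ∎
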